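# Cycle time analysis of switched max-plus linear-dual inequalities: nested batch schedules at subcubic cost per instruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) describe processes with $n$ events whose time windows change according to a sequence of modes, called the schedule. Zorzenon, Komenda and Raisch compute all cycle times of a periodic schedule with a period of $V$ modes in $O(Vn^3+n^4)$ operations. We consider periods given by a program of $g$ instructions, each of which concatenates two subschedules or repeats one an arbitrary number of times. We compute the same set deterministically at the cost of $O(g\log^2 n)$ max-plus matrix products. With recent algorithms for this product, that is $O(gn^{3-\delta})$ operations for an absolute constant $\delta>0$, however large $V$ is. Operations have unit cost, and include division with remainder of the repetition counts. Within the same bound we decide consistency and bounded consistency when the periodic regime follows a transient given by the same program. In particular, we characterize bounded consistency of P-time event graphs with strict initial conditions.

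## 1 Introduction

In electroplating lines, cluster tools and industrial bakeries, a part is spoiled if it stays in a station for too short or too long a time. With a single product, such plants can be modeled by P-time event graphs (P-TEGs). For several products, Zorzenon, Komenda and Raisch [1] use switched max-plus linear-dual inequalities (SLDIs), in which each product is a mode and the order of the products is a schedule.

The basic question about a schedule $vvv\cdots$ is at which cycle times it can be run. Let $n$ be the number of events and $V$ the length of $v$. For robotic processing networks, Kats, Lei and Levner [2] answered the question in $O(V^4n^4)$ operations. The main result of [1], Theorem 6 there, does so for all SLDIs in $O(Vn^3+n^4)$ operations. The second term comes from the parametric graph algorithm of [3].

Now take a flow shop that works in batches, with $m_1$ jobs of type $\mathsf a$ followed by $m_2$ jobs of type $\mathsf b$, and a cleaning step $\mathsf c$ after $m_3$ such rounds. Its period is $v=(\mathsf a^{m_1}\mathsf b^{m_2})^{m_3}\mathsf c$. The bound of [1] then has two drawbacks:

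- it grows with $(m_1+m_2)m_3$, which is exponential in the size of the description of $v$;
- it is quartic in $n$, even when $v$ is short.

This paper removes both. Suppose that $v$ is built from the modes by $g$ concatenations and repetitions, of which $p$ are repetitions, and let $\mathsf M(n)$ be the cost of a max-plus product of $n\times n$ matrices. We compute all cycle times in

$$O\big((g+p\log^2 n+\log n)\,\mathsf M(n)\big) \tag{1}$$

unit-cost operations (Theorem 7). Neither $V$ nor the repetition counts appear in (1). Alman and Vassilevska Williams [4] recently broke the cubic barrier for max-plus products of matrices with polynomially bounded integer entries, and deterministic algorithms for real matrices followed [5, 6]. Hence (1) is $O(gn^{3-\delta})$ for some $\delta>0$. With the textbook product it is $O(gn^3\log^2 n)$.

Our method builds on work from two areas. In program verification, the inequalities of one mode are known as a difference bounds relation. It is standard that such relations can be composed, so that an $m$-fold repetition takes $O(\log m)$ compositions. Konečný [7] reduced their powers to those of two one-directional relations, and obtained a closed form from $O(n^8)$ path schemes. Proposition 5 below is a max-plus version of his reduction, for which we give a short proof. In max-plus algebra, the expansions of Nachtigall [8] and of Sergeev and Schneider [9] describe all high powers of a matrix, and Nishida [10] computes such an expansion in $O(n^3)$ operations. A direct combination of these results still needs at least cubic time for a repetition. The step that goes below this is Proposition 6, which obtains any power of a matrix at the cost of $O(\log^2 n)$ products.

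General graph algorithms can also be applied to the unrolled schedule, which has $Vn$ nodes. Parametric search is the usual tool for optimal circuit ratios [11], and a single candidate cycle time can now be tested in randomized time $(Vn^2)^{1+o(1)}$ [12]. When $g$ is comparable to $V$, methods based on this test can have a better dependence on $n$ than (1). Their cost, however, is always at least linear in $V$.

We also treat schedules that start with a transient, which include P-TEGs with strict initial conditions. How to verify consistency and bounded consistency of such P-TEGs was left open in [1, Section 4.2]. Zorzenon and Raisch [13] later verified consistency in $O(n^5)$ operations. Theorem 8 decides both properties in $O(\mathsf M(n)\log n)$ operations.

Section 2 collects preliminaries. Section 3 presents the results, and Section 4 discusses their limits. The longer proofs are in the appendices.

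### Notation

We write $\mathbb R_{\max}=\mathbb R\cup\{-\infty\}$, $\mathbb R_{\min}=\mathbb R\cup\{+\infty\}$, $A^\sharp=-A^\top$ and $[\![a,b]\!]=\{a,a+1,\dots,b\}$. Products involving a matrix or a vector are max-plus products, while products of two scalars are conventional. We assume $n\ge2$.

## 2 Preliminaries

### 2.1 Max-plus algebra and precedence graphs

For matrices over $\mathbb R_{\max}$, let $(A\oplus B)_{ij}=\max(A_{ij},B_{ij})$ and $(AB)_{ij}=\max_k(A_{ik}+B_{kj})$. The min-plus product is denoted by $\boxtimes$. All entries of $\mathcal E$ are $-\infty$. For $\lambda\in\mathbb R$, the matrices $\lambda A$ and $\lambda^{-1}A$ have entries $A_{ij}+\lambda$ and $A_{ij}-\lambda$. We set $A^*=\bigoplus_{r\ge0}A^r$ and $\operatorname{tr}(A)=\max_iA_{ii}$.

The precedence graph $\mathcal G(A)$ has an arc of weight $A_{ij}$ from $j$ to $i$ for every finite entry $A_{ij}$. Other graphs below may have parallel arcs. A path $\pi$ may repeat nodes. Its length $|\pi|$ is its number of arcs, and its weight is $\operatorname{wt}(\pi)$. One path *dominates* another if it has the same first node, the same last node and no smaller weight. A circuit is a closed path of positive length, and its *mean* is its weight divided by its length. The largest mean in $\mathcal G(A)$ is $\operatorname{mcm}(A)$, which is $-\infty$ if there is no circuit.

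A *potential* of a graph is a real vector $x$ with $x_i\ge c+x_j$ for every arc of weight $c$ from $j$ to $i$. For $\mathcal G(A)$, this means $Ax\le x$.

**Proposition 1** ([14, 15]). *Let $A\in\mathbb R_{\max}^{n\times n}$.*

1. *$\mathcal G(A)$ has a potential if and only if it has no positive circuit. In that case $(A^*)_{ij}$ is the largest weight of a path from $j$ to $i$.*
2. *Let $y(r)=A^r(0,\dots,0)^\top$. Then*
$$\operatorname{mcm}(A)=\max_{i:\ y_i(n)>-\infty}\ \min_{0\le r<n}\frac{y_i(n)-y_i(r)}{n-r}.$$

If $A$ depends on $\lambda$, then $\Lambda_{\rm NCP}(A)$ is the set of $\lambda\in\mathbb R$ for which $\mathcal G(A)$ has no positive circuit. The following standard lemma allows nodes to be eliminated.

**Lemma 2.** *Let $\mathcal K$ be a finite graph without positive circuits, $N$ a set of its nodes, and $Y$ the matrix of largest path weights between nodes of $N$.*

1. *A vector $x\in\mathbb R^N$ extends to a potential of $\mathcal K$ if and only if $Yx\le x$.*
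2. *Let $\mathcal K$ be part of a finite graph whose other arcs meet $\mathcal K$ only in $N$. Replacing $\mathcal K$ by $\mathcal G(Y)$ does not change whether there is a positive circuit. If there is none, it does not change the largest path weights between the remaining nodes.*

*Proof.* In item 1, necessity follows by adding inequalities along paths. For sufficiency, give the nodes outside $N$ a value $-c$, and multiply the resulting vector by the matrix of all largest path weights of $\mathcal K$. This yields a potential, which agrees with $x$ on $N$ when $c$ is large.

For item 2, each arc of $\mathcal G(Y)$ expands into a path of $\mathcal K$ of equal weight. Conversely, a path between remaining nodes uses $\mathcal K$ in pieces that begin and end in $N$, and each piece is dominated by an arc of $\mathcal G(Y)$. A positive circuit is not contained in $\mathcal K$, so it can be regarded as such a path. ∎

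### 2.2 The cost of max-plus computations

An *operation* is an arithmetic operation or comparison on real numbers, or the division with remainder of a (shifted) repetition count by an integer at most $n$.

Let $\mathsf M(n)$ bound the number of operations of a deterministic algorithm that multiplies two $n\times n$ matrices and returns a maximizing index for each finite entry. We assume, as usual, that $\mathsf M(n)/n^2$ is non-decreasing. The textbook method gives $\mathsf M(n)=O(n^3)$.

By [5, 6], there is $\delta_0>0$ such that the product of two real matrices can be computed deterministically in $O(n^{3-\delta_0})$ operations. Entries $-\infty$ are simulated by a sufficiently negative number. To obtain the indices, multiply by blocks of size $\lceil\sqrt n\rceil$, record which block attains each entry, and scan that block. Thus we may take $\mathsf M(n)=O(n^{3-\delta_0/2}+n^{5/2})$, so that $\mathsf M(n)\log^2n=O(n^{3-\delta})$ for some $\delta>0$.

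We use two classical techniques. First, testing for a positive circuit and, if there is none, computing $A^*$ takes $O(\mathsf M(n))$ operations [16]. Indeed, for $A=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$ both tasks reduce, by a constant number of products, to the same tasks for $a$ and $d\oplus ca^*b$.

The second technique is *doubling* [17]. If $K=[Y,AY,\dots,A^{r-1}Y]$, then $[K,A^rK]$ continues the list up to $A^{2r-1}Y$. With Proposition 1, this gives $\operatorname{mcm}(A)$ in $O(\mathsf M(n)\log n)$ operations.

## 3 Switched max-plus linear-dual inequalities

### 3.1 Schedules and programs

SLDIs assign matrices $A^0_{\mathsf z},A^1_{\mathsf z}\in\mathbb R_{\max}^{n\times n}$ and $B^0_{\mathsf z},B^1_{\mathsf z}\in\mathbb R_{\min}^{n\times n}$ to each mode $\mathsf z$ of a finite alphabet $\Sigma$. A trajectory $x(0),x(1),\ldots\in\mathbb R^n$ is *consistent* for the schedule $w=w_0w_1\cdots$ if, for all $k\ge0$,

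$$A^0_{w_k}x(k)\le x(k)\le B^0_{w_k}\boxtimes x(k),\qquad A^1_{w_k}x(k)\le x(k+1)\le B^1_{w_k}\boxtimes x(k).$$

These inequalities are equivalent to

$$T_{w_k}\begin{bmatrix}x(k)\\x(k+1)\end{bmatrix}\le\begin{bmatrix}x(k)\\x(k+1)\end{bmatrix},\qquad T_{\mathsf z}=\begin{bmatrix}A^0_{\mathsf z}\oplus B^{0\sharp}_{\mathsf z}&B^{1\sharp}_{\mathsf z}\\A^1_{\mathsf z}&\mathcal E\end{bmatrix}. \tag{2}$$

Monotonicity requirements on $x$, if any, are understood to be included in the matrices. A schedule is *consistent* if it has a consistent trajectory. It is *boundedly consistent* if it has one in which all differences $x_i(k)-x_j(k)$ are bounded.

Let $v$ be a word of length $V\ge1$ over $\Sigma$. A trajectory is *$v$-periodic* with period $\lambda$ if $x(k+V)=\lambda x(k)$ for all $k$. The set of periods of $v$-periodic trajectories that are consistent for $v^\infty=vv\cdots$ is denoted by $\Lambda^v$. This is the set computed by [1, Theorem 6]. If only non-negative periods are wanted, it is intersected with $\mathbb R_{\ge0}$.

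**Definition 1.** A *program* of size $g\ge1$ is a list of $g$ instructions. Each defines a word as a *concatenation* $uu'$ or a *repetition* $u^m$, where $u,u'$ are modes or previously defined words and $m$ is a positive integer. The program *describes* the modes and the words that it defines.

For instance, $(\mathsf a^{m_1}\mathsf b^{m_2})^{m_3}\mathsf c$ is described by a program of size 5. The next example shows why a long batch cannot be replaced by a short one.

**Example 1.** Let $n=2$. Mode $\mathsf a$ advances $x_1$ by exactly 2 and $x_2$ by exactly 1, and mode $\mathsf b$ does the opposite, as in an example of [1]. In both modes we require $0\le x_2-x_1\le c$. Under $v=\mathsf a^m\mathsf b^m$, the difference $x_2-x_1$ drops by $m$ and then recovers. So $\Lambda^v=\{3m\}$ if $m\le c$, and $\Lambda^v=\emptyset$ otherwise. The threshold is not bounded by any function of $n$.

### 3.2 Boundary matrices

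A *tile* is a matrix $X=\left[\begin{smallmatrix}X^{00}&X^{01}\\X^{10}&X^{11}\end{smallmatrix}\right]\in\mathbb R_{\max}^{2n\times2n}$. The *strip* of tiles $X_1,\dots,X_r$ is a graph with nodes $(i,k)$, where $i\in[\![1,n]\!]$ is the *event* and $k\in[\![0,r]\!]$ is the *layer*. For each $k\ge1$ it contains a copy of $\mathcal G(X_k)$ on layers $k-1$ and $k$.

The *boundary matrix* of a strip is the symbol $\bot$ if the strip has a positive circuit. Otherwise, it is the tile of largest path weights between the nodes of its first and last layers. We write

- $X\circ Y$ for the boundary matrix of the strip of $X,Y$;
- $X^{[m]}$ for that of $m$ copies of $X$;
- $\langle u\rangle$ for that of the tiles $T_{\mathsf z}$, taken along the modes of the word $u$.

An expression with an operand $\bot$ has value $\bot$.

**Proposition 3.** *The operation $\circ$ is associative and takes $O(\mathsf M(n))$ operations. Moreover, $\langle uu'\rangle=\langle u\rangle\circ\langle u'\rangle$ and $\langle u^m\rangle=\langle u\rangle^{[m]}$. If $X=\langle v\rangle$ is $\bot$, then $\Lambda^v=\emptyset$. Otherwise,*

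$$\Lambda^v=\Lambda_{\rm NCP}(\lambda X^{01}\oplus\lambda^{-1}X^{10}\oplus X^{00}\oplus X^{11}). \tag{3}$$

*Proof.* By Lemma 2(2), consecutive tiles may be replaced by their boundary matrix. This gives associativity and the two identities. The matrix $X\circ Y$ is read from the Kleene star of a $3n\times3n$ matrix.

By (2), $\lambda\in\Lambda^v$ if and only if the strip of $v$ has a potential with $x(V)=\lambda x(0)$. This requires $X\ne\bot$. By Lemma 2(1), it then amounts to $X\left[\begin{smallmatrix}\xi\\\lambda\xi\end{smallmatrix}\right]\le\left[\begin{smallmatrix}\xi\\\lambda\xi\end{smallmatrix}\right]$ for some $\xi\in\mathbb R^n$, and Proposition 1 gives (3). ∎

### 3.3 Analysis of periodic schedules

It remains to solve (3) and to evaluate $X^{[m]}$ at a cost independent of $m$. The same matrices serve both purposes. Put $R=n^2$ and $L=2R$. For a tile $X$ with $X^{[2L]}\ne\bot$, define

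$$Z=X^{[L]},\qquad S=(Z^{00}\oplus Z^{11})^*,\qquad F_+=X^{10}S,\qquad F_-=X^{01}S. \tag{4}$$

Repeated squaring tests the condition and computes (4) in $O(\mathsf M(n)\log n)$ operations. The matrix $S$ accounts for short detours that return to their starting layer. The matrices $F_+$ and $F_-$ account for such a detour followed by a move to the next or the previous layer.

The next three propositions are proven in Appendices A, B and C. The first has the form of the solution in [3], where the analogue of $S$ takes $\Theta(n)$ products.

**Proposition 4.** *Let $X=\langle v\rangle$. If $X^{[2L]}=\bot$, then $\Lambda^v=\emptyset$. Otherwise,*
$$\Lambda^v=[\operatorname{mcm}(F_+),-\operatorname{mcm}(F_-)]\cap\mathbb R.$$

The second, which follows the idea of [7], separates the two directions of travel inside a long batch. It also detects positive circuits that appear only in long strips, as in Example 1.

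**Proposition 5.** *Let $X$ be a tile with $X^{[2L]}\ne\bot$. For every $t\ge1$,*
$$X^{[2L+t]}=Z\circ D_t\circ Z,\qquad D_t=\begin{bmatrix}S&F_-^{\,t}\\F_+^{\,t}&S\end{bmatrix}.$$
*In particular, one side is $\bot$ if and only if the other is.*

The third computes the ordinary powers that occur in $D_t$.

**Proposition 6.** *For every $A\in\mathbb R_{\max}^{n\times n}$ and every $t\ge1$, the matrix $A^t$ can be computed deterministically in $O(\mathsf M(n)\log^2n)$ operations, with a constant independent of $t$.*

We can now state the main result.

**Theorem 7.** *Let $v$ be described by a given program of size $g$ with $p$ repetitions. In the model of Section 2.2, the set $\Lambda^v$ can be computed deterministically in*
$$O\big((g+p\log^2n+\log n)\,\mathsf M(n)\big)$$
*operations. In particular, $O(gn^{3-\delta})$ operations suffice, for an absolute constant $\delta>0$.*

*Proof.* Compute the boundary matrices of the $O(g)$ modes that are used, and then those of the words of the program in order, by Proposition 3. A mode or a concatenation takes $O(\mathsf M(n))$ operations.

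Consider a repetition $u^m$, and let $X=\langle u\rangle$. If $m\le2L$, repeated squaring takes $O(\mathsf M(n)\log n)$ operations. If $m>2L$ and $X^{[2L]}=\bot$, the result is $\bot$. In the remaining case, compute (4), obtain $F_+^{\,t}$ and $F_-^{\,t}$ for $t=m-2L$ from Proposition 6, and apply Proposition 5. This takes $O(\mathsf M(n)\log^2n)$ operations.

Finally, Proposition 4 gives $\Lambda^v$ from $\langle v\rangle$ in $O(\mathsf M(n)\log n)$ operations. ∎

Three special cases can be compared with the bound $O(Vn^3+n^4)$.

1. A period made of $b$ batches, $v=\mathsf z_1^{m_1}\cdots\mathsf z_b^{m_b}$, takes $O(bn^{3-\delta})$ operations for all batch sizes.
2. A period listed mode by mode takes $O((V+\log n)\mathsf M(n))$ operations. The quartic term disappears even with the textbook product.
3. Over a fixed alphabet with at least two modes, every long period has a program of $O(V/\log V)$ concatenations. To obtain it, define all words of length at most $\frac12\log_{|\Sigma|}V$ and cut $v$ into such words. The number of matrix products is then sublinear in $V$ for every $v$.

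**Remark 1.** For rational data, the matrix entries computed above are weights of paths whose length is at most exponential in the input size. They therefore have polynomially many digits.

### 3.4 Analysis of ultimately periodic schedules

Let $w=uv^\infty$, where the transient $u$ has length $U\ge0$. We call $\lambda\in\mathbb R$ a *cycle time of $w$* if some consistent trajectory satisfies $x_i(U+kV)/k\to\lambda$ for every $i$. No periodicity of the trajectory is assumed. The following theorem is proven in Appendix D.

**Theorem 8.** *Let $w=uv^\infty$.*

1. *The schedule $w$ is boundedly consistent if and only if it is consistent and $\Lambda^v\ne\emptyset$.*
2. *If $w$ is consistent, its set of cycle times is $\Lambda^v$. If, in addition, $\Lambda^v$ has more than one point, each cycle time is attained by a consistent trajectory that is $v$-periodic from some index on.*
3. *Let $v$, and $u$ if it is nonempty, be described by a given program of size $g$ with $p$ repetitions. Then consistency, bounded consistency and the set of cycle times of $w$ can be determined within the bound (1).*

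An example in [1, Section 4.4] shows that a transient can exclude some periods if periodicity must begin at a prescribed index. By item 2, a consistent transient excludes no cycle time in the long run.

Consider a P-TEG with $n$ transitions and at most one initial token per place. It corresponds to a schedule $\mathsf a^\infty$ under loose initial conditions, and to a schedule $\mathsf i\,\mathsf a^\infty$ under strict ones [1, Proposition 4]. Hence it is boundedly consistent under strict initial conditions if and only if it is consistent under them and boundedly consistent under loose ones. Both conditions can be checked in $O(\mathsf M(n)\log n)$ operations.

## 4 Final remarks

The cycle times of a schedule can be computed with polylogarithmically many max-plus products per instruction of its program. The bounds are asymptotic, and no computational experiments are reported.

We do not prove that the dependence on $n$ is optimal. However, an adaptation of a construction of Kociumaka and Polak [18] shows that two instructions already contain the maximum-weight triangle problem. Given $n\times n$ matrices $Q_1,Q_2,Q_3$, let $J$ have entries $J_{i+1,i}=0$ and $-\infty$ elsewhere. Take $4n$ events and

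$$A^1_{\mathsf a}=\begin{bmatrix}J&\mathcal E&\mathcal E&\mathcal E\\Q_1&\mathcal E&\mathcal E&\mathcal E\\\mathcal E&Q_2&\mathcal E&\mathcal E\\\mathcal E&\mathcal E&Q_3&J\end{bmatrix}.$$

Let the only finite entry of $A^1_{\mathsf b}$ be a zero in position $(1,4n)$, and impose no other constraints. A path from node $1$ to node $4n$ that leaves the first block at index $i$ and enters the last at index $i'$ has length $n+2+i-i'$. The minimum cycle time of $\mathsf a^{n+2}\mathsf b$ is therefore $\operatorname{tr}(Q_3Q_2Q_1)$. So an almost quadratic cost per instruction would give an almost quadratic algorithm for maximum-weight triangles.

Throughout, the schedule is fixed. Choosing the batch sizes or the order of the modes is a separate problem, in which Theorem 7 can serve as the evaluation step.

## Appendix A Proof of Proposition 4

We first introduce notation that is also used in Appendices B and D. For a tile $X$, let $\mathcal P[a,b]$ be the strip of $b-a$ copies of $X$, with its layers numbered from $a$ to $b$. Let $\mathcal P$ be the union of all these strips, with layers in $\mathbb Z$. It is invariant under translation of the layers, and each arc changes the layer by at most one. A path of $\mathcal P$ whose layers lie strictly between $a$ and $b$ belongs to $\mathcal P[a,b]$.

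A path from event $j$ to event $i$ is *bounded by* a matrix $Y$ if its weight is at most $Y_{ij}$. Suppose that $X^{[2L]}\ne\bot$. A path of $\mathcal P[h-L,h+L]$ from layer $h$ to layer $h$ splits, at its visits to that layer, into pieces that lie in one half of the strip. Hence $S$ is the matrix of largest weights of such paths. This has two consequences.

- **(S1)** A path of $\mathcal P$ from layer $h$ to layer $h$ that stays within distance $L-1$ of layer $h$ is bounded by $S$.
- **(S2)** Every finite entry of $S$, $F_+$ or $F_-$ is the weight of a path of $\mathcal P[h-L,h+L]$, between the corresponding events, from layer $h$ to layer $h$, $h+1$ or $h-1$, respectively.

*Proof of Proposition 4.* By Proposition 3 we may assume $X\ne\bot$. Call a path of $\mathcal P$ from $(i,h)$ to $(i,h+s)$ a *loop of shift $s$*. Regard the four terms in (3) as parallel arcs. The circuits of that graph then correspond to the loops, and a loop $\pi$ of shift $s$ gives a circuit of weight $\operatorname{wt}(\pi)-s\lambda$. So $\lambda\in\Lambda^v$ if and only if every loop satisfies

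$$\operatorname{wt}(\pi)\le s\lambda. \tag{5}$$

Since elementary circuits suffice, it is enough that (5) holds for loops of length at most $n$.

If $X^{[2L]}=\bot$, a loop of shift $0$ violates (5) for every $\lambda$. Otherwise, by (S2), a circuit of length $\ell$ in $\mathcal G(F_\pm)$ expands into a loop of shift $\pm\ell$ and equal weight. Thus (5) implies $\operatorname{mcm}(F_+)\le\lambda\le-\operatorname{mcm}(F_-)$.

Conversely, let $\lambda$ satisfy these bounds, and let $\pi$ be a loop from $(i,0)$ of length at most $n$ and shift $s$. If $s=0$, then $\operatorname{wt}(\pi)\le S_{ii}=0$ by (S1). If $s>0$, cut $\pi$ at its first visits to layers $1,\dots,s$. By (S1), each of the first $s$ pieces is bounded by $F_+$, and the last piece is bounded by $S$. Since $SS=S$,

$$\operatorname{wt}(\pi)\le\operatorname{tr}(SF_+^s)=\operatorname{tr}(F_+^sS)=\operatorname{tr}(F_+^s)\le s\operatorname{mcm}(F_+)\le s\lambda.$$

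If $s<0$, the same argument gives $\operatorname{wt}(\pi)\le|s|\operatorname{mcm}(F_-)\le s\lambda$. ∎

## Appendix B Proof of Proposition 5

As in [7], a path that turns back over many layers can be modified so that it either turns back less or reaches the end of the batch first. We organize this idea as an induction on the arcs of the path.

A path of $\mathcal P$ is *rising* if none of its nodes lies $R$ or more layers below an earlier node. An *up-step* is a path from a layer $h$ to layer $h+1$ whose nodes, except the last, lie in layers $[\![h-R+1,h]\!]$. *Falling* paths and *down-steps* are defined by reversing the order of the layers.

A concatenation of up-steps is rising. Conversely, the part of a rising path up to its first visit to a higher layer is a concatenation of up-steps. By (S1), up-steps are bounded by $F_+$ and down-steps by $F_-$.

We identify the two layers of $\mathcal G(D_t)$ with layers $0$ and $t$ of $\mathcal P$.

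**Lemma 9.** *Let $\pi$ be a path of $\mathcal P$ that stays in layers $[\![0,t]\!]$ and starts in layer $0$ or $t$. Then $\pi$ is dominated by a concatenation $\sigma\tau$, where $\sigma$ is a path of $\mathcal G(D_t)$, and $\tau$ is a rising path from layer $0$ or a falling path from layer $t$.*

The path $\tau$ is allowed to leave $[\![0,t]\!]$.

*Proof.* We use induction on $|\pi|$, the case $|\pi|=0$ being trivial. Let $e$ be the last arc of $\pi$, and let $\sigma\tau$ dominate the rest of $\pi$. By symmetry, assume that $\tau$ is rising from layer $0$. If $\tau e$ is rising, we are done.

Otherwise, $\tau e$ ends in a layer $k\in[\![0,t]\!]$, and its highest layer is exactly $q=k+R$. From its first visit to layer $q$ on, all its nodes except the last lie in layers $[\![k+1,q]\!]$. So $\tau e$ consists of

- $q$ up-steps, ending at the first visit to layer $q$;
- a path $\theta$ from the first to the last visit to layer $q$, within layers $[\![q-R+1,q]\!]$;
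- $R$ down-steps, obtained by cutting the remainder at its first visits to layers $q-1,\dots,k$.

For $h\in[\![k,q]\!]$, record the event at which the ascent first visits layer $h$ and the event at which the descent first visits it. There are $R+1$ layers and only $R$ pairs of events, so two layers $h<h+d$ have the same pair, with $d\le R$. Let $\alpha$ be the $d$ up-steps and $\beta$ the $d$ down-steps between these layers.

For $r\ge0$, form $\tau_r$ from $\tau e$ by traversing each of $\alpha$ and $\beta$ exactly $r$ times, translating the pieces as needed. The path $\tau_r$ has the same end nodes as $\tau e$, and

$$\operatorname{wt}(\tau_r)=\operatorname{wt}(\tau e)+(r-1)\big(\operatorname{wt}(\alpha)+\operatorname{wt}(\beta)\big).$$

It consists of $q_r=q+(r-1)d$ up-steps, a translate of $\theta$, and $q_r-k$ down-steps.

*Case 1: $\operatorname{wt}(\alpha)+\operatorname{wt}(\beta)\le0$.* Then $\tau_0$ dominates $\tau e$, and we check that it is rising. Its up-steps and the translate of $\theta$ form a rising path. All visits of $\tau e$ to layer $q$ lie in the part between $\alpha$ and $\beta$, which has been lowered by $d$. Hence $\tau_0$ never goes above layer $q-1=k+R-1$. Its down-steps never go below layer $k$. So $\tau_0$ is rising, and $\sigma\tau_0$ has the required form.

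*Case 2: $\operatorname{wt}(\alpha)+\operatorname{wt}(\beta)>0$.* Take the least $r\ge1$ with $q_r\ge t$. Then $\tau_r$ dominates $\tau e$. Also $q_r\le t+R$, because $q\le t+R$ and $d\le R$. Split $\tau_r$ into its first $t$ up-steps, its last $t-k$ down-steps, and the part in between.

The first $t$ up-steps are bounded by $F_+^{\,t}$. The part in between goes from layer $t$ to layer $t$ within layers $[\![t-R+1,t+2R-1]\!]$, so it is bounded by $S$ by (S1). Append the two corresponding arcs of $\mathcal G(D_t)$ to $\sigma$. The last $t-k$ down-steps form a falling path from layer $t$, as required. ∎

*Proof of Proposition 5.* Suppose that the path $\pi$ in Lemma 9 also ends in a layer $k\in\{0,t\}$. By symmetry, let $\tau$ be rising. It consists of $k$ up-steps followed by a rising path from layer $k$ to layer $k$. The latter cannot go $R$ layers below its start or $R$ layers above its end, so it is bounded by $S$. Therefore $\pi$ is dominated by a path of $\mathcal G(D_t)$.

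Let $\mathcal Q$ be the union of $\mathcal P[-L,0]$, $\mathcal G(D_t)$ and $\mathcal P[t,t+L]$. By Lemma 2, its boundary matrix is $Z\circ D_t\circ Z$. We compare it with $\mathcal P[-L,t+L]$, whose boundary matrix is $X^{[2L+t]}$.

By (S2), every path of $\mathcal Q$ expands into a path of $\mathcal P[-L,t+L]$ of equal weight. Conversely, by the first paragraph, every path of $\mathcal P[-L,t+L]$ between nodes of $\mathcal Q$ is dominated by a path of $\mathcal Q$. A circuit that avoids the nodes of $\mathcal Q$ lies in layers $[\![1,t-1]\!]$, and can be translated down until it meets layer $0$. So either both graphs have a positive circuit, or neither does and their boundary matrices agree. ∎

## Appendix C Proof of Proposition 6

For $t<2R$ we use repeated squaring, so let $t\ge2R$. A long path of largest weight can be chosen to spend most of its time winding around one short circuit. This exchange argument underlies the expansions of [8, 9, 10]. Our task is to find a sufficient family of circuits with few matrix products. We use a hierarchy of hitting sets, similar to the hub sets of Karczmarz and Sankowski [19] for shortest paths. Here optimal paths have a prescribed length and may repeat nodes, so a separate correctness argument is needed.

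**Construction.** Start with $H_1=[\![1,n]\!]$ and an empty family $\mathcal C$. For $h=1,2,4,\dots$, up to the first power of two that is at least $n$, perform the following steps.

1. Compute the columns of $A,A^2,\dots,A^h$ indexed by $H_h$, by doubling. For every finite entry, the maximizing indices determine one path of that length and weight, which we call *stored*.
2. For each $k\in H_h$, choose $\ell\in[\![1,\min(h,n)]\!]$ maximizing $(A^\ell)_{kk}/\ell$. If this value is finite, add the stored circuit to $\mathcal C$.
3. List those stored paths of length $h$ from step 1 whose nodes are pairwise distinct. Build a set $H_{2h}$ that meets all of them, by repeatedly choosing a node that lies on the most paths not yet met.

Step 3 lists at most $n^2$ paths, each with more than $h$ nodes. Each choice meets at least a fraction $h/n$ of the remaining paths, so $|H_{2h}|\le1+(2n/h)\ln n$. Hence $h|H_h|=O(n\log n)$ in every round.

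The matrices $A^2,A^4,\dots$ are computed once. Step 1 then takes $\sum_{r=1,2,4,\dots,h/2}\lceil r|H_h|/n\rceil=O(\log n)$ products of $n\times n$ matrices. A stored path is recovered in time linear in its length, and the stored paths of length $h$ have total length at most $nh|H_h|$. Keeping a counter for each node, steps 2 and 3 therefore take $O(n^2\log n)$ operations. There are $O(\log n)$ rounds, so the construction takes $O(\mathsf M(n)\log^2n)$ operations. The circuits of $\mathcal C$ have total length $O(n\log^2n)$.

Let $W_{ab}$ be the largest weight of a path of length $t-2R$ from $b$ to $a$ that follows one circuit of $\mathcal C$ cyclically, starting anywhere on it. A circuit of length $\ell$ contributes $\ell$ such paths. Their end nodes and weights are obtained in $O(\ell)$ operations from partial sums along the circuit and one division of $t-2R$ by $\ell$. It remains to prove that

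$$A^t=A^RWA^R, \tag{6}$$

since the right-hand side takes $O(\log n)$ further products.

**Correctness.** Clearly $A^t\ge A^RWA^R$. Fix $i,j$ with $(A^t)_{ij}$ finite. Call a path *optimal* if it goes from $j$ to $i$ and has length $t$ and weight $(A^t)_{ij}$. Let $\Omega$ be the set of nodes that lie on optimal paths. Let $\mu$ be the largest mean of an elementary circuit that meets $\Omega$. Such a circuit exists because $t\ge n$. Every circuit with all its nodes in $\Omega$ has mean at most $\mu$, since it decomposes into elementary circuits.

**Lemma 10.** *Let $\gamma$ be a circuit that starts at a node of $\Omega$ and has length $\ell\le n$ and mean at least $\mu$. Then there is an optimal path $\pi_1\gamma^r\pi_2$ with $r\ge1$ and $|\pi_1|,|\pi_2|<R$.*

*Proof.* An optimal path of the form $\pi_1\gamma^r\pi_2$ exists with $r=0$. Choose one with $r$ maximal. Suppose that $\pi_1$ or $\pi_2$ has length at least $n\ell$. Two of its nodes at positions $0,\ell,\dots,n\ell$ coincide. They enclose a circuit of mean at most $\mu$ whose length is a multiple of $\ell$. Deleting it and inserting copies of $\gamma$ of the same total length gives an optimal path with larger $r$, a contradiction. So $|\pi_1|,|\pi_2|<n\ell\le R$, and $t\ge2R$ forces $r\ge1$. ∎

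Among the elementary circuits of mean $\mu$ that meet $\Omega$, call the shortest ones *leading*, and let $\ell^*$ be their length. By Lemma 10, all nodes of a leading circuit belong to $\Omega$.

**Lemma 11.** *If a leading circuit meets $H_h$ and $h<\ell^*$, then a leading circuit meets $H_{2h}$.*

*Proof.* Let $\gamma$ be a leading circuit, started at a node of $H_h$. By Lemma 10, it is part of an optimal path. Replace the first $h$ arcs of $\gamma$ by the stored path $\rho$ of length $h$ with the same end nodes, and call the resulting circuit $\gamma'$. The replacement cannot decrease the weight. It cannot increase it either, because the surrounding path was optimal. So $\gamma'$ has length $\ell^*$ and mean $\mu$, and it lies on an optimal path.

The elementary circuits into which $\gamma'$ decomposes have mean at most $\mu$, and hence exactly $\mu$. By the minimality of $\ell^*$, there is only one of them. Thus $\gamma'$ is leading. Since $h<\ell^*$, the nodes of $\rho$ are pairwise distinct, so $\rho$ meets $H_{2h}$. ∎

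Every leading circuit meets $H_1$. Let $h$ be the first power of two with $h\ge\ell^*$. By Lemma 11, a leading circuit passes through some $k\in H_h$, and $k\in\Omega$. The circuit $\gamma\in\mathcal C$ chosen for $k$ in round $h$ therefore has mean at least $\mu$. Lemma 10 gives an optimal path that follows $\gamma$ from position $R$ to position $t-R$. Hence $(A^t)_{ij}\le(A^RWA^R)_{ij}$, which proves (6). ∎

## Appendix D Proof of Theorem 8

Let $X=\langle v\rangle$. If $x$ is consistent for $w$, then $X\ne\bot$, and by Lemma 2(1) the vectors $\xi(k)=x(U+kV)$ form a potential of $\mathcal P[0,m]$ for every $m$.

We begin with a consistency test. It is a version of the convergence test of [13], stated so that repeated squaring applies.

**Lemma 12.** *The schedule $w$ is consistent if and only if $\langle uv^{L+1}\rangle\ne\bot$ and $(X^{[L+1]})^{00}=(X^{[L]})^{00}$.*

*Proof.* Assume the two conditions. Call a vector on layer $0$ *extendable* if it extends to a potential of $\mathcal P[0,L]$. By Lemma 2(1) and the second condition, it then extends to a potential of $\mathcal P[0,L+1]$. The vector on layer $1$ of that potential is again extendable.

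A potential of the strip of $uv^{L+1}$ provides $x(0),\dots,x(U)$ with $\xi(0)=x(U)$ extendable. Iterating the step above gives $\xi(1),\xi(2),\dots$ such that each consecutive pair is a potential of $\mathcal G(X)$. Lemma 2(1) fills in the inner layers of each copy of $v$, which yields a consistent trajectory.

Conversely, let $w$ be consistent. The first condition is clear, and $(X^{[L+1]})^{00}\ge(X^{[L]})^{00}$. Suppose that the inequality is strict in entry $(i,j)$. Among the paths of largest weight from $(j,0)$ to $(i,0)$ in $\mathcal P[0,L+1]$, take a shortest one. It uses an arc of the last tile, so it visits layer $L$. Fix one such visit.

For $h\in[\![1,L]\!]$, record the events at the last visit to layer $h$ up to the fixed visit, and at the first visit to layer $h$ from the fixed visit on. Since $L>n^2$, two layers $h<h+d$ have the same pair. They delimit a loop $\alpha$ of shift $d$ and a later loop $\beta$ of shift $-d$. Both stay in layers at least $h$, and the part between them stays in layers at least $h+d$.

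Deleting $\alpha$ and $\beta$ lowers that part into layers $[\![1,L]\!]$ and gives a shorter path of $\mathcal P[0,L+1]$. Hence $\operatorname{wt}(\alpha)+\operatorname{wt}(\beta)>0$. Repeating $\alpha$ and $\beta$ now gives paths from $(j,0)$ to $(i,0)$ of unbounded weight in the strips $\mathcal P[0,m]$. But these weights are at most $\xi_i(0)-\xi_j(0)$, a contradiction. ∎

*Proof of items 1 and 2.* Let $x$ be consistent for $w$. Then $X^{[2L]}\ne\bot$. Put $\lambda_{\min}=\operatorname{mcm}(F_+)$ and $\lambda_{\max}=-\operatorname{mcm}(F_-)$. By (S2), for $k\ge L$,

$$F_+\xi(k)\le\xi(k+1),\qquad F_-\xi(k+1)\le\xi(k).$$

Let $i$ and $j$ lie on elementary circuits of largest mean in $\mathcal G(F_+)$ and $\mathcal G(F_-)$, respectively. For every positive multiple $t$ of $n!$,

$$\xi_i(L+t)\ge\xi_i(L)+t\lambda_{\min},\qquad\xi_j(L+t)\le\xi_j(L)+t\lambda_{\max}.$$

An inequality is omitted if its bound is infinite. By Proposition 4, every cycle time of $w$ therefore belongs to $\Lambda^v$. If $\Lambda^v=\emptyset$, both bounds are finite and $\lambda_{\min}>\lambda_{\max}$. Then $\xi_i-\xi_j$ is unbounded, so $w$ is not boundedly consistent.

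For the converse, let $y$ be consistent for $w$ and let $\lambda\in\Lambda^v$. Let $z(k)$, $k\ge U$, be a $v$-periodic solution of (2) with period $\lambda$. The solutions of (2) for $k\ge U$ are closed under entrywise maximum, entrywise minimum and addition of a constant. Choose $c\ge\max_i|y_i(U)-z_i(U)|$ and set

$$x(k)=\begin{cases}y(k)&\text{if }k\le U,\\ \min\big(\max(y(k),z(k)-c),\,z(k)+c\big)&\text{if }k\ge U.\end{cases}$$

The two definitions agree at $k=U$, so $x$ is consistent. For $k\ge U$ it stays within distance $c$ of $z$. Thus it has cycle time $\lambda$, and all differences $x_i(k)-x_j(k)$ are bounded.

Finally, suppose that $\Lambda^v$ contains some $\lambda'\ne\lambda$, with periodic solution $z'$, and choose $c$ large enough for both $z$ and $z'$. For $k\ge U$, use $\max(\min(y,z'+c),z-c)$ if $\lambda'<\lambda$, and $\min(\max(y,z'-c),z+c)$ if $\lambda'>\lambda$. In each case the result equals $y$ at $k=U$, and equals $z-c$ or $z+c$, respectively, for all large $k$. ∎

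*Proof of item 3.* The proof of Theorem 7 yields $\langle u\rangle$, $X$ and $\Lambda^v$. The conditions of Lemma 12 take $O(\log n)$ further applications of $\circ$. Items 1 and 2 then determine bounded consistency and the set of cycle times. ∎
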